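# 2EXPTIME Synthesis via Safety LTL Synthesis with One Hidden Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which synthesis problems reduce to LTL synthesis by adding outputs. Such a reduction turns a specification into an LTL formula with the same inputs. It preserves realisability, and every model of the formula satisfies the specification once the new outputs are hidden. Bloem, Schewe and Khalimov gave such a reduction for CTL\*, with exponentially long formulas.

We prove that a synthesis problem with at least one input has a polynomial-time reduction if and only if it can be solved in doubly exponential time by an algorithm that prints finite-state systems. One new output is then enough, and the formula can be taken from Safety LTL. If the algorithm takes time $2^{2^{O(n)}}$, then $O(n)$ new outputs give a formula of linear length. This covers CTL\*, also with incomplete information, and LTL itself. For ATL\* with a fixed set of inputs, there is an exponential reduction but no polynomial-time one. These reductions keep one model of the specification and may add doubly exponentially many states to it, measured in the length of the formula. We also characterise when all models can be kept.

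## 1 Introduction

Reactive synthesis asks for a system that meets a specification whatever inputs it receives. For LTL the problem is 2EXPTIME-complete [18, 19], and LTL is the language that most synthesisers accept. Many requirements cannot be written in it. Examples are that a reset always remains possible, that the outputs do not depend on some input, and that a goal is reached with the highest possible probability.

Some requirements outside LTL can still be handed to an LTL synthesiser. One adds outputs, constrains them in LTL, and hides them in the synthesised system. This is how Prompt-LTL [14] and LTL on finite traces [23] reduce to LTL synthesis. Bloem, Schewe and Khalimov [4] showed that the method reaches even CTL\*: their new outputs mark the witnesses of existential path formulas. Their LTL formula can be exponentially long, and they observed that dualising it, to prove unrealisability, appears to cost a third exponential (see also [13]). They asked for a similar reduction for ATL\*, and about CTL\* satisfiability.

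Each of these reductions is tailored to one logic. This paper determines how far the method goes, and at what cost. For problems with at least one input, we show the following.

- A synthesis problem has a polynomial-time reduction iff an algorithm solves it in doubly exponential time, printing a finite-state system for each realisable specification. The reduction needs only one hidden output and only Safety LTL (Corollary 1).
- With more hidden outputs, the cost is determined up to a constant factor. Formulas of length $O(f(n))$ suffice iff the problem can be solved in time $2^{2^{O(f(n))}}$, for every efficiently computable $f(n)\ge n$ (Theorem 3).
- All models can be kept, using $O(f(n))$ distinct subformulas, iff the specification can be checked path by path with $O(f(n))$ auxiliary outputs. The check must be a deterministic parity automaton that is computable in time $2^{2^{O(f(n))}}$ and has $2^{O(f(n))}$ priorities (Theorem 4).

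The 2EXPTIME-hardness of LTL realisability does not give these results. It yields a formula with the right yes/no answer, but the models of that formula are unrelated to the specification. Our models must themselves behave correctly, from the first step, without delay, and on every input sequence.

The construction forces the system to follow an automaton that has up to $2^{2^n}$ states and is known only through a program that prints it. Naming the current state would take $2^n$ outputs. Instead, the system spells out *checkpoints* of the run, one bit per step. The environment may ask for an *audit* of two consecutive checkpoints, and the system then has to defend them in the game of an alternating Turing machine.

The audit uses the recent past of the trace as its memory. The formula checks an access to this memory only when a certain input pattern follows it. The system cannot foresee the pattern, so it has to get every access right. Audits and memory checks occupy only hidden outputs, and the ordinary inputs trigger them. Hence no input has to be added or reserved.

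Several ingredients are known. Letting the branching of a tree select the tape cell to be checked goes back to Vardi and Stockmeyer [20] and underlies the lower bound for LTL synthesis [19]. Challenging a claimed computation is the idea of refereed games and refereed delegation [10, 6]. Hochman's simulation theorem in symbolic dynamics [12] is a result of a similar kind in another setting. Our contribution is to make such checks run forever alongside an arbitrary system, on its own inputs, and the characterisations that follow.

The construction simulates a Turing machine, so its constants are large, and so are its models. We have not implemented it and make no claim about solver performance.

Section 2 gives the definitions. Section 3 contains the main construction, and Section 4 derives the characterisations and shows their limits. Section 5 applies them to particular logics. Section 6 concludes.

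## 2 Definitions

We write $[i,j]$ for $\{i,\dots,j\}$ and identify truth values with $0$ and $1$. A *word over* a set $V$ of propositions is an element of $(2^V)^\omega$. Positions start at $0$, and $p(t)$ is the value of $p$ at position $t$.

### 2.1 Moore Systems and Trees

Let $I$ and $O$ be disjoint finite sets of inputs and outputs, and let $V=I\cup O$. A *computation tree* is a map $\lambda:(2^I)^*\to 2^O$. Its *trace* on the inputs $d_0d_1\dots$ has the letter $\lambda(d_0\dots d_{t-1})\cup d_t$ at position $t$.

A *system* is a finite Moore machine with inputs $I$ and outputs $O$. It defines a computation tree in the usual way. *Hiding* a set $H$ of outputs removes them from all labels.

### 2.2 LTL and Safety LTL

We build LTL from propositions, Boolean connectives, $\mathsf X$ and the weak until $\mathsf W$. The formula $\varphi\,\mathsf W\,\psi$ holds if $\varphi$ holds forever, or at all positions before some position where $\psi$ holds. We set $\mathsf G\varphi=\varphi\,\mathsf W\,\mathit{false}$ and $\mathsf F\varphi=\neg\mathsf G\neg\varphi$. In *Safety LTL*, negation is applied to propositions only.

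The *length* $|\varphi|$ is the number of symbols, where a proposition is one symbol. When we count distinct subformulas instead, we say so, and formulas are then represented with sharing. A computation tree is a *model* of $\varphi$ if all its traces satisfy $\varphi$.

### 2.3 Word Automata

An *automaton* over $V$ is a deterministic parity automaton with states $Q$, an initial state, a partial transition function $Q\times2^V\to Q$, and a priority for every state. It accepts a word if the run is infinite and the largest priority seen infinitely often is even. In a *safety automaton* all priorities are $0$. A computation tree is a *model* of an automaton if all its traces are accepted. Automata are written as tables with one entry for every state and letter.

We use two standard facts. Let $\varphi$ have at most $k$ distinct subformulas, and let there be at most $k$ propositions.

- An equivalent automaton with priorities below $2^{O(k)}$ is computable in time $2^{2^{O(k)}}$ [21, 17].
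- Within the same time bound, one can decide whether $\varphi$ has a model and, if so, print a system that is one [18].

### 2.4 Synthesis Problems and Reductions

Algorithms read finite strings of positive integers. The *size* of a string is the maximum of its length and its largest entry. Thus a formula of length $k$, together with the lists $I$ and $O$, has size $O(k+|V|)$.

A *synthesis problem* is a set of strings, called *specifications*. Each specification $\Phi$ lists its inputs and outputs and has a set of computation trees as its *models*. It is *realisable* if it has a model. We assume nothing about how the models are defined. An algorithm *solves* the problem if it prints a system that is a model of $\Phi$ when $\Phi$ is realisable, and prints "unrealisable" otherwise.

A *reduction* maps $\Phi$ to an LTL formula $\varphi$ with the same inputs $I$ and with outputs $O\cup H$, such that

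1. if $\Phi$ is realisable, then so is $\varphi$, and
2. hiding $H$ in any model of $\varphi$ gives a model of $\Phi$.

We call $H$ the *hidden outputs* and assume that they all occur in $\varphi$. The reduction *keeps all models* if every model of $\Phi$ arises as in 2.

### 2.5 Alternating Turing Machines

A language decidable in time $2^{O(\ell)}$ on strings of length $\ell$ is accepted by an alternating Turing machine in space $O(\ell)$ [7]. After the usual normalisations, the machine has one tape, stays within its $\ell$ input cells (the first and last are marked), and halts on every branch. Every non-halting configuration $C$ has exactly two successors, $C_0$ and $C_1$.

A configuration is a string of length $\ell$ over a fixed alphabet. Symbol $i$ of $C_e$ is a fixed function of $e$ and of the symbols $i-1,i,i+1$ of $C$, where these exist.

The *value* $\mathrm{val}(C)$ of a halting configuration is $1$ iff it accepts. Otherwise it is $\mathrm{val}(C_0)\wedge\mathrm{val}(C_1)$ for universal $C$, and $\mathrm{val}(C_0)\vee\mathrm{val}(C_1)$ for existential $C$. A string is accepted iff its initial configuration has value $1$.

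## 3 Converting Automata to LTL for Synthesis

Fix an algorithm $P$. The constants in this section depend only on $P$. A string $x$ is a *description of order $n\geq1$* of an automaton $A$ if

- $x$ has size at most $n$,
- on input $x$, the algorithm $P$ prints $A$ within $2^{2^n}$ steps, and
- the priorities of $A$ are below $2^n$.

Let $x$ be such a description, and let $A$ be over $V$. Since the table of $A$ gets printed, $|Q|\le 2^{2^n}$ and $|V|\le 2^n$. We fix a proposition $r\in V$, which will later be an input. We construct a formula from $x$, $n$ and $V$ without running $P$.

### LTL Encoding

We need only one property of computation trees. A set $\mathcal T$ of words is *free* if, for every $w\in\mathcal T$, every position $t$, and every choice of values of $r$ at the positions after $t$, some word of $\mathcal T$ agrees with $w$ on $[0,t]$ and has the chosen values of $r$. The traces of a computation tree with input $r$ form a free set.

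**Step A (monitors).** A *monitor* is a sequential circuit that receives guesses and can look up past values. It has a set $H$ of fresh propositions, divided into *registers*, *guesses* and *answers*.

- Registers have fixed values at position $0$. Their values at $t+1$ are computed from the letter at $t$, over $V\cup H$, by a Boolean circuit of fan-in two. Every gate counts as a register: at $t+1$ it holds the value that the gate took on letter $t$.
- The registers include an error flag $\mathit{err}$, an $m$-bit clock $c$ with $c(t)=t\bmod 2^m$, and a flag $z$ that holds iff $c=0$.
- There is a list $p_0,p_1,\dots$ of *readable* propositions from $V\cup H$. By repeating entries, we make its length a power of two.
- There are at most three *ports*. Each has a register bit $\mathit{ask}$, an $m$-bit address register $a$, a register $b$ holding an index into the list, and one answer $y$.

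A word over $V\cup H$ is *consistent* if the registers behave as described, $\mathit{err}$ never holds, and each answer is false whenever its $\mathit{ask}$ bit is false.

Consistency is defined by a Safety LTL formula $\mathit{Run}$ of length $O(|H|)$. It is the conjunction of the initial values, of $\mathsf G\neg\mathit{err}$, of $\mathsf G(\mathit{ask}\vee\neg y)$ for each port, and of one formula for each gate. The formula for a gate is $\mathsf G$ applied to a Boolean condition on at most three current or next values.

Suppose $\mathit{ask}(t)$ holds. The *target* of this query is the largest $s<t$ with $c(s)=a(t)$. Our monitors ask only when the target exists, and then $t-s\le2^m$. A consistent word is *faithful* if every query is answered correctly, that is, $y(t)=p_{b(t)}(s)$.

**Step B (checking the answers).** We check a query only if it is followed by one occurrence of $r$ and then a long stretch without $r$. Define

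$$
\begin{aligned}
\mathit{quiet}&=\neg r\ \mathsf W\ \big(z\wedge\neg r\wedge\mathsf X(\neg r\ \mathsf W\ (z\wedge\neg r))\big), &
\mathit{mark}&=\mathsf Xr\wedge\mathsf{XX}\,\mathit{quiet},\\
\mathit{loud}&=\neg z\ \mathsf W\ \big(r\vee(z\wedge\mathsf X(\neg z\ \mathsf W\ r))\big), &
\mathit{nomark}&=\mathsf X\neg r\vee\mathsf{XX}\,\mathit{loud}.
\end{aligned}
$$

Take a position $u$ of a consistent word, and let $u'$ be the second position $\ge u$ at which $z$ holds. Then $u'\ge u+2^m$. The formula $\mathit{quiet}$ holds at $u$ iff $r$ is false throughout $[u,u']$, and $\mathit{loud}$ holds at $u$ iff $r$ is true somewhere in $[u,u']$. So on consistent words $\mathit{nomark}$ is the negation of $\mathit{mark}$, although both are in Safety LTL. A position satisfying $\mathit{mark}$ is called a *mark*.

For a literal $\theta$, let

$$\mathsf N\theta=\mathsf X\big(\mathit{nomark}\ \mathsf W\ (\mathit{mark}\wedge\theta)\big).$$

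This says that $\theta$ holds at the first mark strictly after the current position. It is true if there is no such mark. For each port, define

$$
\begin{aligned}
\mathit{same}&=\textstyle\bigwedge_{i=1}^m\big((c_i\wedge\mathsf Na_i)\vee(\neg c_i\wedge\mathsf N\neg a_i)\big),\\
\mathit{diff}&=\textstyle\bigvee_{i=1}^m\big((c_i\wedge\mathsf N\neg a_i)\vee(\neg c_i\wedge\mathsf Na_i)\big),\\
\mathit{later}&=\mathsf X\big(\mathit{nomark}\ \mathsf W\ (\mathit{nomark}\wedge\mathit{same})\big).
\end{aligned}
$$

We also need to say that the answer at the next mark equals the current value of the proposition selected there. This is the formula $\mathit{good}_\varepsilon$, defined by recursion on bit strings $\sigma$. If $\sigma$ is a complete index, then

$$\mathit{good}_\sigma=(p_\sigma\wedge\mathsf Ny)\vee(\neg p_\sigma\wedge\mathsf N\neg y).$$

If $\sigma$ is shorter, then, with $i=|\sigma|+1$,

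$$\mathit{good}_\sigma=(\mathsf N\neg b_i\wedge\mathit{good}_{\sigma0})\vee(\mathsf Nb_i\wedge\mathit{good}_{\sigma1}).$$

Let $\mathit{Look}$ be the conjunction, over all ports, of

$$\mathsf G\big(\mathsf N\neg\mathit{ask}\ \vee\ \mathit{diff}\ \vee\ \mathit{later}\ \vee\ \mathit{good}_\varepsilon\big).\tag{1}$$

This is a Safety LTL formula. Each $\mathsf N\theta$ has constant length, so $|\mathit{Look}|$ is linear in $m$ plus the number of readable propositions.

**Lemma 1.** *(a) Every faithful word satisfies $\mathit{Look}$. (b) If all words of a free set satisfy $\mathit{Run}\wedge\mathit{Look}$, then they are all faithful.*

*Proof.* Consider a position $s$ of a consistent word. If no mark follows $s$, the first disjunct of (1) holds. Otherwise let $t$ be the first mark after $s$. Then $t$ is also the first mark after every position strictly between $s$ and $t$. At $s$, the four disjuncts therefore say, in order:

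- nothing is asked at $t$;
- $c(s)\ne a(t)$;
- $c(s')=a(t)$ for some $s'$ with $s<s'<t$;
- $y(t)=p_{b(t)}(s)$.

So the disjunction fails at $s$ iff $s$ is the target of a wrongly answered query at $t$. This proves (a).

For (b), take a word of the set with a query at $t$ whose target is $s$. By freeness, some word of the set agrees with it on $[0,t]$, has $r$ at $t+1$, and never has $r$ afterwards. In that word $t$ is a mark. If $s<u<t$, then $t+1\in[u+2,u+2+2^m]$, so $\mathit{quiet}$ fails at $u+2$ and $u$ is not a mark. Hence $t$ is the first mark after $s$, and (1) gives $y(t)=p_{b(t)}(s)$. This equation concerns only the common prefix, so it holds in the original word. ∎

*Example 1.* Let a monitor ask, at every $t\ge2^m$, for the value of $r$ at address $c(t)$. By Lemma 1, a formula of length $O(m)$ forces $y(t)=r(t-2^m)$ on all traces. Every system satisfying it has at least $2^{2^m}$ states.

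**Step C (checkpoints).** Let $B=2^{n+2}$. *Block* $j$ consists of the positions $[jB,(j+1)B-1]$. Number the states of $A$ so that the initial state is $0$. A *checkpoint* is a string of $B$ bits: $n$ bits for a priority, followed by $B-n\ge2^n$ bits for a state.

Suppose $A$ has the infinite run $q_0q_1\dots$ on a word. Checkpoint $0$ of this run is all zeros. Checkpoint $j+1$ consists of the largest priority among $q_{jB+1},\dots,q_{(j+1)B}$ and the state $q_{(j+1)B}$. We want a guess $g$ to spell checkpoint $j$ during block $j$.

*Window* $j$ of a word is the restriction of blocks $j$ and $j+1$ to $V\cup\{g\}$. It is *legal* if

- the state field spelled by $g$ in the first block is a state $q$ of $A$,
- $A$ has a run from $q$ on the $B$ letters of the first block, and
- in the second block, $g$ spells the largest priority of the $B$ states entered by this run, followed by its last state.

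Induction on $j$ gives:

(∗) If $g$ is false throughout block $0$, then all windows are legal iff the run of $A$ is infinite and $g$ spells its checkpoints.

The *record* of a window is a bit string of length $\ell=(2|V|+3)B$. It starts with the header $1^n0\,1^{x_1}0\cdots1^{x_{|x|}}0$, padded with zeros to length $B$. The header fits because $(n+1)^2\le2^{n+2}$. It is followed, for each proposition of $V\cup\{g\}$ in turn, by the $2B$ values of that proposition in the window.

Consider the language of all records of legal windows, for all $n$ and all descriptions $x$ of order $n$. It depends only on $P$. It is decidable in time $2^{O(\ell)}$: read $n$ and $x$ from the header, check that $\ell\ge 2^{n+2}$, run $P$ for at most $2^{2^n}\le2^\ell$ steps, and check the window against the printed table. We fix an alternating machine $Z$ for this language, as in Section 2.5.

**Step D (audits).** We now define our monitor. Its guesses are $g$, $\gamma_0$ and $\gamma_1$. Its registers include a *claim* bit $v$, a *branch* bit $e$, and a register $\mathit{tape}$ that holds one symbol of a configuration of $Z$. The readable propositions are those of $V$, the guess $g$, and the bits of $\mathit{tape}$. We set $m=2n+5$.

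The monitor is idle at first and obeys the following rules.

1. *Start.* If $r$ holds at the last position of block $j+2$, for some $j\ge0$, the monitor drops its current audit, if any. At the next position it starts the *audit of window $j$* with $v=1$. An audit is a sequence of *rounds* of $\ell+B$ positions each.

2. *Write.* Each round belongs to a configuration $C$ of $Z$. In the first round, $C$ is the initial configuration on the record of window $j$. In later rounds, it is the $e$-successor of the configuration of the previous round. At offset $i<\ell$ of the round, the monitor computes symbol $i$ of $C$, which appears in $\mathit{tape}$ at offset $i+1$. In the first round it generates the header itself and looks up the other bits of the record. In later rounds it looks up the symbols $i-1,i,i+1$ written in the previous round. While writing, it notes the control state of $C$.

3. *Check.* If $C$ is halting, then at offset $\ell$ the monitor raises $\mathit{err}$ unless $v=\mathrm{val}(C)$, and becomes idle. Otherwise, at offset $\ell$ it reads and stores $\gamma_0$ and $\gamma_1$. It raises $\mathit{err}$ unless $v=\gamma_0\wedge\gamma_1$ for universal $C$, or $v=\gamma_0\vee\gamma_1$ for existential $C$.

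4. *Descend.* If $C$ is not halting, then at offset $\ell+1$ the monitor sets $e$ to the current value of $r$ and sets $v$ to the stored $\gamma_e$. It then waits for the round to end.

5. *Unused guesses.* The monitor raises $\mathit{err}$ if $g$ holds in block $0$, or if $\gamma_0$ or $\gamma_1$ holds at a position where rule 3 does not read it.

Rounds start at block boundaries, because $B$ divides $\ell$. Hence the offsets $0$, $\ell$ and $\ell+1$ are never the last position of a block, and rule 1 does not fire there.

In a first round, every look-up goes back more than $B$ and fewer than $\ell+3B$ positions. In later rounds it goes back $\ell+B-2$, $\ell+B-1$ or $\ell+B$ positions. Since

$$\ell+3B=(2|V|+6)B\le2^{n+3}\cdot2^{n+2}=2^m,$$

the address $s\bmod2^m$ always has the intended position $s$ as its target.

The monitor has $O(n)$ gates. It reads no proposition of $V$ directly except $r$. Offsets, addresses and indices need a constant number of counters, adders and comparators on $O(n)$ bits, and the rules of $Z$ need a circuit of constant size. For the header, put $x_0=n$ and keep two one-hot registers. One, $\mathit{idx}$, holds the index $i$ of the current entry. The other, $\mathit{cnt}$, holds the number of ones written for it. The entry ends when $\bigvee_i(\mathit{idx}_i\wedge\mathit{cnt}_{x_i})$ holds, which again takes $O(n)$ gates.

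Let $w$ be a word over $V$ on which $A$ has an infinite run. Its *annotation* $\alpha(w)$ is the extension to $V\cup H$ in which

- the registers follow their circuit;
- all queries are answered correctly, and the answers are false elsewhere;
- $g$ spells the checkpoints of the run;
- $\gamma_e=\mathrm{val}(C_e)$, for $e=0,1$, when the guesses are read in a round of $C$, and they are false elsewhere.

These conditions define $\alpha(w)$ position by position. The annotation is *causal*: its $H$-part at position $t$ depends only on the letters of $w$ before $t$.

**Lemma 2.** *(a) Every annotation is faithful. (b) Every word in a free set of faithful words is an annotation.*

*Proof.* For (a), we only have to show that $\mathit{err}$ is never raised. By (∗), all windows are legal, so every audit starts with $v=1=\mathrm{val}(C)$. The guesses $\gamma_e$ are true values, so rule 3 raises no error and rule 4 preserves $v=\mathrm{val}(C)$. Rule 5 raises no error by definition.

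For (b), let $\mathcal T$ be the set. We show the following for every round, in every word of $\mathcal T$, where $C$ is the configuration of the round.

(i) If the guesses are read in this round, then $\gamma_e=\mathrm{val}(C_e)$ for $e=0,1$.

(ii) The round starts with $v=\mathrm{val}(C)$.

We use induction on the length of the longest computation from $C$, for all words at once. As the words are faithful, the monitor does write the configurations described in rule 2.

For (i), let the guesses be read at position $t$, and let $e\in\{0,1\}$. By freeness, some word of $\mathcal T$ has the same prefix $[0,t]$, has $r(t+1)=e$, and never has $r$ afterwards. In that word a round of $C_e$ starts with the claim $\gamma_e(t)$. By (ii) for $C_e$, this claim is $\mathrm{val}(C_e)$.

For (ii), keep the prefix up to the first position of the round, and pass to a word of $\mathcal T$ in which $r$ is false afterwards. In that word the round reaches offset $\ell$ and raises no error. If $C$ is halting, this gives $v=\mathrm{val}(C)$ directly. Otherwise $v$ is the conjunction or disjunction of the guesses, which is $\mathrm{val}(C)$ by (i). This completes the induction.

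Now take a word of $\mathcal T$ and any $j$. Some word of $\mathcal T$ agrees with it up to the end of block $j+1$ and has $r$ at the last position of block $j+2$. There the audit of window $j$ starts with $v=1$. By (ii), $Z$ accepts the record, so window $j$ is legal. The two words share this window.

So all windows of the original word are legal. By rule 5 and (∗), the run of $A$ is infinite and $g$ spells its checkpoints. By (i) and rule 5, the other guesses are those of the annotation. By faithfulness, so are the registers and answers. ∎

**Step E (the acceptance condition).** Add an $n$-bit register $\pi$, initially zero. At the end of each block, it is overwritten with the priority field spelled in that block. This takes $O(n)$ further gates and does not affect Lemma 2.

In $\alpha(w)$, the largest value $\mu$ that $\pi$ takes infinitely often is the largest priority that the run on $w$ sees infinitely often. With $\pi_1$ as the most significant bit, define

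$$\theta_0=\mathit{true},\qquad\beta_i=\mathsf{GF}(\theta_{i-1}\wedge\pi_i),\qquad\theta_i=\theta_{i-1}\wedge(\pi_i\leftrightarrow\beta_i).$$

By induction on $i$, the formula $\beta_i$ holds iff bit $i$ of $\mu$ is $1$, and $\theta_i$ holds exactly where $\pi$ agrees with $\mu$ on the first $i$ bits. Indeed, if bit $i$ of $\mu$ is $1$, the occurrences of $\mu$ witness $\beta_i$. If it is $0$, then $\theta_{i-1}\wedge\pi_i$ implies $\pi>\mu$, which happens only finitely often.

The final formulas are

$$\boxed{\ \mathit{Safe}=\mathit{Run}\wedge\mathit{Look},\qquad\mathit{Par}=\neg\beta_n.\ }$$

Lemmas 1 and 2 and Step E combine to the following.

**Lemma 3.** *(a) If the run of $A$ on $w$ is infinite, then $\alpha(w)$ satisfies $\mathit{Safe}$, and it satisfies $\mathit{Par}$ iff $A$ accepts $w$. (b) If all words of a free set satisfy $\mathit{Safe}$, then each of them is an annotation.*

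We can now return to trees.

**Theorem 1.** *Fix an algorithm $P$. Let $I\neq\emptyset$, and let $x$ be a description of order $n$ of an automaton $A$ over $V=I\cup O$. From $x$, $n$, $I$ and $O$ one can compute, in time polynomial in $n+|V|$,*

- *a set $H$ of $O(n)$ new outputs,*
- *a Safety LTL formula $\mathit{Safe}$ of length $O(n+|V|)$, and*
- *an LTL formula $\mathit{Par}$ with $O(n)$ distinct subformulas,*

*such that hiding $H$ is a bijection from the models of $\mathit{Safe}\wedge\mathit{Par}$ to the models of $A$. If $A$ is a safety automaton, $\mathit{Par}$ can be dropped.*

*Proof.* Choose $r\in I$. The bounds were shown in Steps A–E.

Given a model of $A$, annotate all its traces. By causality, the annotations are the traces of a computation tree. By Lemma 3(a), this tree is a model of $\mathit{Safe}\wedge\mathit{Par}$.

Conversely, the traces of a model of $\mathit{Safe}\wedge\mathit{Par}$ form a free set. By Lemma 3, each trace is $\alpha(w)$ for its restriction $w$ to $V$, and $A$ accepts $w$. So hiding $H$ gives a model of $A$, and that model determines the hidden outputs.

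A safety automaton accepts whenever its run is infinite, so it does not need $\mathit{Par}$. ∎

### One Hidden Output

To use a single hidden output, we let the monitor make one step per *frame* of $L$ positions and send its propositions one after another. A frame contains $L$ times as many visible bits as a position does. This is harmless, because the monitor reads those bits by index, so its size grows only with $\log L$.

**Theorem 2.** *Theorem 1 also holds with $|H|=1$ and $|\mathit{Safe}|=O(n^2|V|)$.*

*Proof.* Let $L\ge2$. Grouping a word over $V$ into frames gives a word over $V'=V\times[0,L-1]$. Let $A'$ be the automaton over $V'$ that makes $L$ steps of $A$ at a time. Its state also stores the largest priority seen in these steps, and this is its own priority. It accepts exactly the groupings of the words accepted by $A$, and it is a safety automaton if $A$ is.

A fixed algorithm prints $A'$, given $x$ and the binary digits of $L$, in time polynomial in $2^{2^n}\cdot2^{|V|L}\le2^{2^n(L+1)}$. So $A'$ has a description of order $n+O(\log L)$. Apply Steps A–E to it, with $(r,0)$ in the role of $r$. This gives formulas $\mathit{Safe}'$ and $\mathit{Par}'$ with new propositions $h_1,\dots,h_k$, where $k=O(n+\log L)$. We can therefore choose $L=O(n)$ with $L\ge2k+3$.

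In each frame, the single new output $h$ spells

$$1\,1\,0\,h_1\,0\,h_2\,0\cdots h_k\,0,$$

padded with zeros to length $L$. Then $\mathit{st}=h\wedge\mathsf Xh$ holds exactly at the starts of frames. We write $\neg\mathit{st}$ for $\neg h\vee\mathsf X\neg h$. With $J=[2,L-1]\setminus\{3,5,\dots,2k+1\}$, the format is defined by

$$\mathit{Frame}=\mathit{st}\wedge\mathsf G\Big(\neg\mathit{st}\vee\big(\mathsf X^L\mathit{st}\wedge\textstyle\bigwedge_{j\in J}\mathsf X^j\neg h\big)\Big).$$

Translate a formula $\varphi$ over frames into a formula $\varphi^*$ over positions by

$$(p,j)^*=\mathsf X^jp,\qquad h_i^*=\mathsf X^{2i+1}h,\qquad(\mathsf X\varphi)^*=\mathsf X^L\varphi^*,$$

$$(\varphi\,\mathsf W\,\psi)^*=(\neg\mathit{st}\vee\varphi^*)\ \mathsf W\ (\mathit{st}\wedge\psi^*).$$

Boolean connectives are kept, and the negation of a proposition is moved inside the $\mathsf X$'s. By induction on $\varphi$, a word satisfying $\mathit{Frame}$ satisfies $\varphi^*$ at position $tL$ iff the word that it encodes satisfies $\varphi$ at position $t$.

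Set $\mathit{Safe}=\mathit{Frame}\wedge(\mathit{Safe}')^*$ and $\mathit{Par}=(\mathit{Par}')^*$. The first is in Safety LTL and has length $O(L^2+L(n+|V|L))=O(n^2|V|)$. The second has $O(n)$ distinct subformulas.

The annotation of a frame depends only on earlier frames, so it defines a Moore output $h$. Conversely, the words encoded by the traces of a model of $\mathit{Frame}$ form a free set with respect to $(r,0)$. The proof of Theorem 1 now applies, using Lemma 3 for $A'$. ∎

## 4 Which Synthesis Problems Reduce to LTL Synthesis

In this section and the next, $n$ is the size of the specification, so $|V|\le n$. Let $f(n)\ge n$ be an integer function that is computable in time polynomial in $f(n)$. A reduction is *$f$-efficient* if it is computable in time polynomial in $f(n)$.

### Complexity

**Theorem 3.** *For a synthesis problem whose specifications have at least one input, the following are equivalent.*

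1. *It can be solved in time $2^{2^{O(f(n))}}$.*
2. *It has an $f$-efficient reduction with formulas of length $O(f(n))$.*
3. *It has such a reduction whose formulas are in Safety LTL and have at most one model.*

*If these hold, it also has an $f$-efficient reduction to Safety LTL with one hidden output and formulas of length $O(f(n)^2|V|)$.*

*Proof.* Assume 1. Let $P$ run the given algorithm on $\Phi$ and turn the result into a safety automaton, as follows.

- If the result is a system $M$, the automaton has the states of $M$. It follows the transition of $M$ on every letter whose output part is the label of the current state, and has no transition on other letters. Its only model is the tree of $M$.
- If the result is "unrealisable", the automaton has no transitions, and hence no model.

Then $\Phi$ is a description of order $O(f(n))$ of this automaton. Theorem 1 gives 3, and Theorem 2 gives the last statement.

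Clearly 3 implies 2. Given 2, compute the formula, solve LTL synthesis for it as in Section 2.3, and hide the new outputs. This gives 1. ∎

**Corollary 1.** *A synthesis problem whose specifications have at least one input has a polynomial-time reduction iff it can be solved in doubly exponential time. In that case Safety LTL and one hidden output suffice.*

The same argument tells us how briefly a single system can be specified. Let $\lambda$ be the tree of a system with $I\ne\emptyset$. Let $\mathrm{sp}(\lambda)$ be the least value of $|\varphi|+|V|$ over realisable LTL formulas $\varphi$ all of whose models become $\lambda$ after hiding the additional outputs.

Fix a universal machine with polynomial slowdown. Let $\kappa(\lambda)$ be the least $k\ge|V|$ such that, on some string of size at most $k$, this machine prints a system for $\lambda$ within $2^{2^k}$ steps. This is a time-bounded Kolmogorov complexity.

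**Corollary 2.** *$\mathrm{sp}(\lambda)=\Theta(\kappa(\lambda))$. The same holds if $\varphi$ is restricted to Safety LTL.*

*Proof.* For the upper bound on $\mathrm{sp}$, apply Theorem 1 with $P$ the universal machine followed by the conversion above. For the lower bound, give the universal machine $\varphi$, the lists $I$ and $O$, and a fixed program that solves LTL synthesis and hides the additional outputs. ∎

### Keeping All Models

The reduction of Theorem 3 keeps only the model that the algorithm would print. One needs all models if further constraints are to be added after the reduction.

**Theorem 4.** *For a synthesis problem whose specifications have at least one input, the following are equivalent.*

1. *It has an $f$-efficient reduction that keeps all models and whose formulas have $O(f(n))$ distinct subformulas.*
2. *From $\Phi$ one can compute, in time $2^{2^{O(f(n))}}$, an automaton with $O(f(n))$ additional outputs and priorities below $2^{O(f(n))}$, such that hiding the additional outputs in its models gives exactly the models of $\Phi$.*

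*Proof.* Given 1, translate the formula into an automaton as in Section 2.3.

Given 2, pad the additional outputs with unconstrained ones until their number is a fixed multiple of $f(n)$. The reduction then knows the propositions without computing the automaton. Now $\Phi$ is a description of order $O(f(n))$, and Theorem 1 applies. ∎

Not every problem covered by Theorem 3 meets this condition.

*Example 2.* Let $I=\{r\}$ and $O=\{o\}$. Let $\Phi_k$, with $k$ in unary, require that $\lambda(\emptyset\cdot u)=\lambda(\{r\}\cdot u)$ for all $u$ of length $k$. A constant system is a model, so synthesis is trivial.

Yet keeping all models needs $2^k$ hidden outputs. For each of the $2^{2^k}$ ways to label the nodes $\emptyset\cdot u$, choose a model of $\Phi_k$ with root label $\emptyset$, and extend it to a model of $\varphi$. If $|H|<2^k$, two of these extensions have the same root label. Take the $\emptyset$-subtree from one and the $\{r\}$-subtree from the other. Every trace of the resulting tree satisfies $\varphi$, but the tree violates $\Phi_k$.

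### Minimality

Neither the hidden output nor the input can be dropped from Corollary 1.

*Example 3 (no hidden output).* Let $I=\{r\}$ and $O=\{o\}$. Consider the tree in which $o(0)$ is false, and $o(t+1)$ holds iff $r(t)$ holds and $t$ is even. It is the tree of a system, but it is not the only model of any LTL formula $\varphi$ over $\{r,o\}$.

Indeed, for large $k$ and all words $w$, the word $\emptyset^kw$ satisfies $\varphi$ iff $\emptyset^{k+1}w$ does. This is the usual fact that LTL cannot count (cf. [22]). So if the tree is a model, replacing its subtree at $\emptyset^k$ by its subtree at $\emptyset^{k+1}$ gives another model. The two differ at the node $\emptyset^k\cdot\{r\}$.

*Example 4 (no input).* Take a 2EXPTIME-complete language. Regard each string as a specification with $O=\emptyset$ that is realisable iff the string is in the language. This problem can be solved in doubly exponential time. If $I=\emptyset$, it has no polynomial-time reduction, because LTL realisability without inputs is LTL satisfiability, which is in PSPACE.

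Our reduction does not preserve the number of states. For a description of order $k$, the annotation can be computed by remembering the last $2^m$ letters, the registers, the current checkpoint, the state of $A$, and the largest priority of the current block. This multiplies the number of states by at most $2^{2^{O(k)}}$.

A singly exponential factor cannot be achieved in general unless $\text{NEXPTIME}=\text{2EXPTIME}$. To see this, take Example 4 with one input. Its realisable specifications have one-state models. If a polynomial-time reduction gave them formulas with models of exponential size, we could guess and model check such a model in exponential time.

## 5 Applications

All synthesis specifications in this section have at least one input that the system observes.

### CTL\* and Its Unrealisability

CTL\* synthesis can be solved in time $2^{2^{O(n)}}$, also when some inputs are unobservable [15]. In the latter case we let $I$ be the set of observable inputs. Theorem 3 gives:

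**Corollary 3.** *CTL\* synthesis, with complete or incomplete information, has a polynomial-time reduction to Safety LTL formulas of linear length.*

The formulas of [4] can be exponentially long, but they keep all models, which ours do not.

Corollary 3 also removes the obstacle to dualisation found in [4]. By determinacy of LTL games, the specification is unrealisable iff the environment has a Mealy strategy that enforces $\neg\varphi$. Since $\neg\varphi$ has linear length, any LTL synthesiser with the standard worst-case bound finds such a strategy in time $2^{2^{O(n)}}$.

A satisfiable CTL\* formula $\Phi$ has a tree model of branching degree at most $|\Phi|+1$ [9]. Duplicating subtrees preserves CTL\* formulas. So $\Phi$ is satisfiable iff it is realisable with $\lceil\log_2(|\Phi|+1)\rceil$ fresh inputs. Thus CTL\* satisfiability also reduces to realisability of a Safety LTL formula of linear length, and hiding outputs in a model of that formula gives a model of $\Phi$.

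### Linear-Time Specifications

**Removing liveness.** Theorem 3 applies to LTL synthesis itself. Every LTL specification can thus be replaced by a Safety LTL specification of linear length, which is realisable iff the original is and whose model satisfies the original. Bounded synthesis [11] reduces LTL synthesis to safety games of doubly exponential size. Here the safety condition is itself a short formula.

**Hardness.** Example 4 with one input, together with Corollary 1, shows that Safety LTL realisability is 2EXPTIME-hard with one input and one output. The complexity of this fragment is studied in [2, 3]; our proof does not use those works.

**Optimisation.** Given an LTL formula, call a tree a model if it maximises the probability of the formula under independent uniform inputs. The automaton of the formula defines a Markov decision process with a parity objective. An optimal pure memoryless strategy for it is computable in polynomial time [8]. So this problem, too, reduces to Safety LTL formulas of linear length.

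**Keeping all models.** Suppose an LTL formula $\psi$ must hold for all values of some unobservable inputs. Build a Büchi automaton for $\neg\psi$, project those inputs away, determinise [17], and complement. By Theorem 4, LTL synthesis with incomplete information reduces to LTL synthesis with complete information, keeping all models and using $O(n)$ distinct subformulas. The same holds for specifications given as alternating Büchi word automata, by [16] and [17].

### ATL\*

Let the specification partition $I$ among agents. We view a computation tree as a concurrent game in which each agent sets its own inputs. A node is labelled with its outputs and with the last input letter. *ATL\* synthesis with fixed inputs* asks for a tree that satisfies a given ATL\* formula [1]. Both halves of the next result rest on Bozzelli and Murano's work on module checking [5].

**Corollary 4.** *ATL\* synthesis with fixed inputs has an exponential-time reduction to Safety LTL with one hidden output. It has no polynomial-time reduction to LTL.*

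*Proof.* By [5, Theorem 1], an ATL\* formula can be translated in doubly exponential time into an alternating parity automaton on game trees. A tree is a model iff the automaton accepts some extension of its labelling by propositions for the subformulas. With directions $2^I$, this is an ordinary alternating tree automaton of doubly exponential size. Its emptiness can be decided, and a finite witness built, in time exponential in that size. So Theorem 3 applies with $f(n)=2^{n^{O(1)}}$.

For the second claim, we show that realisability is 3EXPTIME-hard. A polynomial-time reduction would put it in 2EXPTIME, contradicting the time hierarchy theorem.

Let $G$ be a finite two-player turn-based game. A *pruning* of its unwinding keeps a nonempty set of successors at each node of a designated player, and all successors at the other nodes. Deciding whether all prunings satisfy an ATL\* formula $\Phi$ is 3EXPTIME-hard [5, Theorem 5].

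Use outputs that name a state of $G$, its labels, and the set of its successors that are kept. Give each player enough inputs to name a state. The move of a player is *legal* if it names a kept successor when the player owns the current state, and is all zeros otherwise. An LTL formula $\chi$ of polynomial length says that

- the root carries the initial state,
- every node carries one state, its labels, and a set of successors that a pruning may keep, and
- legal moves lead to the named successor.

In a model of $\langle\!\langle\emptyset\rangle\!\rangle\chi$, the nodes reached by legal moves form a pruning. Every pruning arises in this way.

Let $\mathit{ok}_D$ say that the players in the coalition $D$ now move legally, and let $\mathit{ok}$ say this of both players. Obtain $\Phi'$ from $\Phi$ by replacing, bottom up, each $\langle\!\langle D\rangle\!\rangle\psi$ with

$$\langle\!\langle D\rangle\!\rangle\Big(\big(\mathit{ok}\ \mathsf W\ (\mathit{ok}_D\wedge\neg\mathit{ok})\big)\wedge(\mathsf G\,\mathit{ok}\to\psi)\Big).$$

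A strategy achieves this objective iff it moves legally as long as all earlier moves were legal, and ensures $\psi$ on its legal plays. By induction, $\Phi'$ holds at a legally reached node iff $\Phi$ holds there in the pruning. Hence $\langle\!\langle\emptyset\rangle\!\rangle\chi\wedge\neg\Phi'$ is realisable iff some pruning violates $\Phi$. As 3EXPTIME is closed under complement, the claim follows. ∎

## 6 Conclusion

Whether a synthesis problem with at least one input reduces to LTL synthesis by adding outputs depends only on the time needed to solve it. Doubly exponential time is necessary and sufficient for a polynomial-time reduction, and Safety LTL with one hidden output is then enough. The same construction characterises the reductions that keep all models.

Two questions remain. The first is whether one hidden output and linear length can be achieved together. The second matters for bounded synthesis: which logics have short reductions that also keep the smallest model small?
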